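# Large Societies as Random Mappings: Cycles of Hatred and Their Response to Punishment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of utilitarian beliefs of Nait El Barj and Sautory, the consensus of a group evolves by a piecewise contraction and may end in a cycle. We describe these cycles for $N$ agents with independent random types and random initial levels of hatred. We assume that types have regular densities and that the mean-field map is piecewise expanding and mixing, with a mild condition on its breakpoints. Transients, periods and basins then have the same scaling limit as in a uniform random mapping of $N/\kappa$ points, for an explicit constant $\kappa$. The limit holds jointly over punishments that differ by order $N^{-3/2}$: moving the punishment redraws the arrows of the mapping at Poisson times. Periods are of order $\sqrt N$, basin sizes are Poisson–Dirichlet, and the cycle reached is distributed according to the invariant density of the mean-field map. We give a distribution of preferences for which, starting from no hatred, a harsher punishment raises the long-run level of hatred.

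> *"A very small cause which escapes our notice determines a considerable effect that we cannot fail to see, and then we say that the effect is due to chance."* – Henri Poincaré, Science and Method, 1908.

## 1 Introduction and motivation

Think of a town in which resentment against a minority is growing. Some residents become alarmed and turn to a source that contradicts it. Others feel licensed to listen to the agitator. Each reacts at a different level of resentment, and each reaction changes the level that the others face. A government would like to know where this process ends, and what a change in the law would do to it.

Nait El Barj and Sautory (2021) model this situation and give two answers. An infinite population with uniform preferences converges to a level of hatred that falls with the punishment. A finite population with arbitrary preferences may instead cycle. Their analysis does not say how long the cycles are, whether several coexist, or how they respond to policy.

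These questions are hardest when preferences are clustered. The map of the infinite population can then be chaotic, although the map of a finite population contracts wherever it is continuous. The mean-field approximation follows a trajectory for only about $\log N$ periods. Types are drawn once, so no fresh noise is available afterwards.

We answer the questions when the mean-field map is piecewise expanding and mixing, under Assumptions 1 and 2 below. Our main result is a scaling limit for the dynamics together with its dependence on the punishment. At a fixed punishment, the society behaves like a uniform random mapping of $N/\kappa$ points. As the punishment moves on the scale $N^{-3/2}$, the arrows of this mapping are redrawn independently. Preferences and influence enter the limit through only two constants.

For policy, this separates what can be predicted from what cannot. The length of the cycle is random and is reshuffled by minute changes in the law. The average level of hatred on the cycle has a deterministic limit, but this limit need not fall when the punishment rises.

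Section 2 sets out the model, Section 3 discusses earlier work, Section 4 states the results and Section 5 concludes. All proofs are in the Appendix.

## 2 Model

In the diverse-information model of Nait El Barj and Sautory, agent $i$ has a taste for blame $\sigma_i$ and a trust $\phi_i$ in the leader. The punishment is $\chi$. When the consensus is $x<1/2$, her utility-maximising belief is

$$
\begin{cases}\phi_i x&\text{if }\sigma_i\le 2\chi x\quad\text{(she samples the policymaker)},\\ \phi_i+(1-\phi_i)x&\text{if }\sigma_i>2\chi(1-x)\quad\text{(she samples the leader)},\\ x&\text{otherwise.}\end{cases}\tag{1}
$$

The next consensus is the average of these beliefs, weighted by the agents' influence $w_i$ in the network.

We work with a larger class of threshold models. Agents have i.i.d. types $(\theta_i,m_i)$, where $\theta\in[-\infty,\infty]$ is a *threshold* and $m$ is a *mark*. The mark determines a weight $w>0$ with $\mathbb Ew=1$ and three affine functions $\alpha,\beta,v$. The weight and the coefficients of these functions are bounded. With $S=\sum_i w_i$, the consensus evolves by

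$$
F_{N,t}(x)=\frac1S\sum_{i=1}^N\Big[\alpha_i(x)+\beta_i(x)\,\mathbf 1\{\theta_i\le x+tN^{-3/2}v_i(x)\}\Big].\tag{2}
$$

Here $t$ is the policy parameter. In model (1) it corresponds to the punishment $\chi(1+tN^{-3/2})$.

The vector of indicators in (2) is the *profile* of choices at $x$. The *transient* $T$ of a trajectory is the first time from which its profiles are periodic, and its *period* $\Pi$ is their least period.

The mean-field map and the mean individual slope are

$$
F(x)=\mathbb E\big[\alpha(x)+\beta(x)\mathbf 1\{\theta\le x\}\big],\qquad a(x)=\mathbb E\big[\alpha'+\beta'\mathbf 1\{\theta\le x\}\big].
$$

Let $I$ be a compact interval. A finite set $B$ of *breakpoints*, which includes the endpoints of $I$, divides it into open *laps* $I_1,\dots,I_d$.

**Assumption 1 (regular types).** On an open interval $U\supset I$, the law of $\theta$ given $m$ has a density $f(x|m)=f_0(m)p(x,m)$. For some constant $C$ we have $0\le f_0\le C$ and $1/C\le p\le C$, and $p(\cdot,m)$ is $C$-Lipschitz on each lap. For $x\in I$, the jump measure

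$$\Lambda_x(dz)=\mathbb E\big[f(x|m);\ \beta(x)\in dz\big]$$

has mass at least $1/C$ and density at most $C$. Finally, $v\ne0$ on $I$ and $\sup_I|a|<1$.

Thus $F$ is continuous, and $F'(x)=a(x)+\int z\,\Lambda_x(dz)$ is Lipschitz on each lap. Write $\mathcal Lf(y)=\sum_{F(x)=y}f(x)/|F'(x)|$.

**Assumption 2 (chaos).** $F$ maps $I$ into its interior and $\lambda=\inf|F'|>1$. For some $n_1$ with $\lambda^{n_1}>2$, we have $F^j(B)\cap B=\emptyset$ for $1\le j<n_1$. There is a density $\rho$ such that $\mathcal L^nf\to\rho$ in $L^1$ for every probability density $f$ on $I$.

Two trajectories at distance $u/N$ are drawn together by the slope $a$ and moved by the agents whose thresholds lie between them. To describe this, let the $F$-orbit of $x$ avoid $B$, and put

$$
D_0=u,\qquad D_{j+1}=\big|a(F^jx)D_j+Z_j\big|.
$$

Given the past, $Z_j$ is the sum of the points of a Poisson process with intensity $D_j\Lambda_{F^jx}$. Let $q(x,u)=\mathbb P(D_j\to0)$ and $\rho_e=\mathcal L(\rho\mathbf 1_{I_e})$. Our two constants are

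$$
\kappa=2\int_I\sum_{e\ne e'}\rho_e(x)\rho_{e'}(x)\int_0^\infty q(x,u)\,du\,dx,
$$

$$
\nu=\int_I\rho(x)\,\mathbb E\Big[f(x|m)\,|v(x)|\,\big(1-q(F(x),|\beta(x)|)\big)\Big]dx,
$$

where the sum is over ordered pairs. The constant $\kappa$ measures how often trajectories from different laps merge. The constant $\nu$ measures how often a policy change flips one agent with lasting effect.

**Example.** In model (1), take equal weights and $\phi$ uniform on $(0,1)$, independent of $\sigma$. If $G$ is the distribution function of $\sigma/(2\chi)$, then

$$
F(x)=x-\frac x2\,G(x)+\frac{1-x}2\big(1-G(1-x)\big).\tag{3}
$$

A cluster of tastes below $\chi$ makes $F$ fall steeply, and a cluster above $\chi$ makes it rise steeply. The proof of Proposition 5 uses two such clusters to obtain a tent-shaped map.

## 3 Numerical evidence and related literature

Threshold models go back to Granovetter (1978). Granovetter and Soong (1986) found chaos in their continuum version. Dodds, Harris and Danforth (2013) observed numerically, on sparse networks, that freezing the thresholds and links makes chaos collapse onto cycles that depend on the seed. The finite-population results of Fontanari (2026) and Ishikawa and Fontanari (2026) concern monotone cascades, which end at a fixed point.

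Nogueira, Pires and Rosales (2014) prove that piecewise contractions are asymptotically periodic for almost every choice of thresholds. Their theorem does not give the size of the periods. Long irregular transients in locally contracting systems are known in physics as stable chaos (Politi and Torcini 2010).

The idea that a finite approximation of a chaotic map resembles a random mapping comes from the study of round-off. It was developed heuristically and numerically by Levy (1982), Grebogi, Ott and Yorke (1988) and Lanford (1998); see Guihéneuf (2016) for rigorous work on generic discretisations. Random mappings themselves are well understood (Harris 1960; Aldous 1985; Aldous and Pitman 1994). Redrawing their arrows is akin to the prune-and-regraft dynamics of Evans and Winter (2006). Kim, Montenegro, Peres and Tetali (2010) prove birthday bounds for Markov chains. We know of no published limit theorem of this kind for model (2), either at one parameter or jointly across parameters.

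Our proof uses the variation estimates of Lasota and Yorke (1973), Keller (1982) and Rychlik (1983), Bernstein's method of long and short blocks, and Poisson approximation for close pairs in the spirit of Silverman and Brown (1978). Proposition 5 is related to the irregular response of tent maps to perturbations (Baladi 2007).

## 4 Application to the dynamics of hatred

### 4.1 A world with many agents

Call a law on $I$ *spread* if it gives mass $O(N^{-1/4})$, uniformly, to intervals of length $1/N$. Bounded densities qualify, and so does the uniform law on an interval of length $N^{-3/4}$. Initial levels are *admissible* if, given the marks, they have spread laws and are independent of each other and of the thresholds.

The *ideal society* is a set of $\lfloor N/\kappa\rfloor$ points, each with an arrow to an independent uniform point. As $t$ runs over $\mathbb R$, each arrow is redrawn at the times of an independent Poisson process of rate $\nu/\sqrt N$. At every $t$, this gives a uniform random mapping.

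We write w.h.p. for "with probability tending to one as $N\to\infty$".

**Proposition 1 (main theorem).** *Under Assumptions 1 and 2, the constants $\kappa$ and $\nu$ are positive and finite. Fix $k$ admissible initial levels and a finite set $\mathcal T\subset\mathbb R$.*

*W.h.p., for every $i\le k$ and $t\in\mathcal T$, the trajectory of level $i$ under $F_{N,t}$ converges to an attracting cycle, with finite transient $T_{i,t}$ and period $\Pi_{i,t}$. Let $\mathcal P_t$ be the partition of $\{1,\dots,k\}$ according to the cycle reached. Then*

$$
\Big(\big(T_{i,t}/\sqrt N,\ \Pi_{i,t}/\sqrt N\big)_{i\le k},\ \mathcal P_t\Big)_{t\in\mathcal T}
$$

*converges in law. The limit is the same as for $k$ independent uniform points of the ideal society.*

The next result spells out this limit. Let $R$ satisfy $\mathbb P(R>x)=e^{-x^2/2}$ for $x\ge0$, and let $V$ be independent and uniform on $(0,1)$.

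**Proposition 2.** *Under the same assumptions:*

1. *For one level and one $t$, the pair $\sqrt{\kappa/N}\,(T,\Pi)$ converges in law to $(VR,(1-V)R)$.*
2. *The ranked fractions of $I$ occupied by the basins of the cycles of $F_{N,0}$ converge in law to the Poisson–Dirichlet distribution with parameter $1/2$. Two admissible levels reach the same cycle with probability tending to $2/3$.*
3. *For one level and $\mathcal T=\{0,t\}$, the two limiting pairs of rescaled transient and period coincide with probability at least $\mathbb Ee^{-\nu|t|R/\sqrt\kappa}$. Their joint law tends to the product law as $|t|\to\infty$.*

The number of coexisting cycles therefore tends to infinity, although a few of them attract most initial levels. Knowing the initial level to within $N^{-3/4}$ does not determine which one is reached. By part 3, $N^{-3/2}$ is exactly the scale on which policy reshuffles the outcome.

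The statistics of the cycle are much more stable.

**Proposition 3.** *Under the same assumptions, let $\psi$ be continuous on $I$. For each trajectory in Proposition 1, the long-run time average of $\psi$ converges in probability to $\int\psi\rho$.*

### 4.2 A world with a harsher punishment

We return to model (1), with $0<\chi<1/2$ and with $\sigma,\phi,w$ independent. Suppose that $\sigma$ has a piecewise Lipschitz density on $[0,1]$ that is bounded away from zero. Suppose also that $\phi$ has a bounded density on $(0,1)$, and that $w$ lies between two positive constants.

**Proposition 4.** *On every compact interval $I\subset(0,1/2)$, this model has the form (2) for large $N$ and satisfies Assumption 1. If Assumption 2 holds, Propositions 1–3 apply with punishments $\chi(1+tN^{-3/2})$.*

*Suppose in addition that the $F$-orbit of $0$ stays below $1/2$ until it first meets $I$, and does so at an interior point. Then the conclusions for a single initial level also hold for the initial level $0$.*

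By Proposition 3, the long-run level of hatred in a large society is $H(\chi)=\int x\rho(x)\,dx$. Raising $\chi$ lowers $F$ at every point, so it lowers any hyperbolic attracting fixed point. This reasoning fails for $H$.

**Proposition 5.** *Take equal weights and uniform $\phi$. There are a positive step density for $\sigma$ and an open interval of punishments on which all the hypotheses of Proposition 4 hold, with $I$ depending on $\chi$. This interval contains $\chi<\chi'$ with $H(\chi)<H(\chi')$.*

At any given consensus, each agent is weakly less hateful under the harsher law. But the law also moves the range in which the consensus oscillates, and in this example that effect dominates.

## 5 Conclusion

Under Assumptions 1 and 2, the cycles of a large society have a universal law, and so does their response to policy. The cycle reached is unpredictable, while its average level of hatred can be computed from the mean-field map. We have not treated mean-field maps with smooth critical points, and our results do not count the cycles whose basins vanish in the limit.

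## Appendix: Proofs

### Proof of Proposition 1

We first reveal the thresholds up to a small error. A trajectory then moves as a mixing Markov chain while it stays away from its past (Steps 1–3). Next we study what happens when two pieces of trajectory come close, or when the policy flips an agent (Steps 4–6). Finally we assemble the trajectories from independent pieces (Steps 7–9).

We may assume that $0\in\mathcal T$. The letters $c,C$ denote positive constants that may change. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$. Put

$$
K=e^{\sqrt{\log N}},\quad \ell=\frac KN,\quad \tau=\frac{\sqrt K}N,\quad r=N^{-9/10},\quad L=\lceil\log^4N\rceil,\quad M=\lceil K^2\rceil .
$$

Note that $K=N^{o(1)}$ exceeds every power of $\log N$.

#### Step 1. Blurring the thresholds

Let $\tilde\theta_i$ be $\theta_i$ plus an independent uniform variable on $[-\ell/4,\ell/4]$, and let $\omega=(m_i,\tilde\theta_i)_i$. Given $\omega$, the thresholds are independent and $\theta_i$ lies in the *window* $\tilde\theta_i\pm\ell/4$.

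If the window lies in $U$, the conditional density $f_i$ of $\theta_i$ is proportional to $p(\cdot,m_i)$ on it, hence between $c/\ell$ and $C/\ell$. Let $Q_i$ be the conditional distribution function. Let $h(x)$ and $s(x)$ be the conditional mean and standard deviation of $F_{N,0}(x)$.

**Lemma 1.** *W.h.p., uniformly in $x\in I\setminus B$ and $|\zeta|\le N^{100}$:*

*(a) $S/N=1+O(N^{-1/3})$, and at most $CK$ of the $\tilde\theta_i$ lie within $2\ell$ of $x$;*

*(b) $h-F$, $\ h'-F'$ (where defined) and $S^{-1}\sum(\alpha_i'+\beta_i'Q_i)-a$ are $O(K^{-1/3})$;*

*(c) $N^{-1}\sum f_i(x)e^{\mathrm i\zeta\beta_i(x)}=\int e^{\mathrm i\zeta z}\Lambda_x(dz)+O(K^{-1/3})$;*

*(d) $\sum Q_i(x)(1-Q_i(x))(1-\cos\zeta\beta_i(x))\ge cK\min(\zeta^2,1)$;*

*(e) the empirical law of $(\tilde\theta_i,\beta_i,v_i)$ is within Prokhorov distance $o(1)$ of the law of $(\theta,\beta,v)$.*

*Proof.* Part (e) is the law of large numbers. For the other parts, first fix $x$ and $\zeta$. Part (a) follows from Chernoff bounds.

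Since $\mathbb E[f_i(x)\mid m_i]=f(x|m_i)$, the summands in (b) and (c) have the stated means. Their sizes and variances are $O(1/\ell)$. Bernstein's inequality bounds the failure probability by $Ce^{-cK^{1/3}}$.

For (d), we have $Q_i(1-Q_i)\ge c$ when $|\tilde\theta_i-x|\le\ell/8$. So each summand has mean at least $c\ell\int(1-\cos\zeta z)\Lambda_x(dz)$. This is at least $c\ell\min(\zeta^2,1)$, because $\Lambda_x$ has bounded support, bounded density and mass bounded below. Each summand is at most $C\min(\zeta^2,1)$, so the failure probability is at most $e^{-cK}$.

Now take a union bound over a grid of mesh $N^{-200}$, after dividing (d) by $\min(\zeta^2,1)$. On each lap, all summands and their means are $N^{103}$-Lipschitz, apart from the jumps of $f_i$ at the ends of its window. W.h.p. each grid cell contains at most one such end, which changes an average by $O(1/K)$. ∎

From now on we condition on an $\omega$ satisfying Lemma 1. All estimates are uniform in such $\omega$. Since $s^2=S^{-2}\sum\beta_i^2Q_i(1-Q_i)$, parts (a) and (d) give

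$$
c\tau\le s\le C\tau,\qquad |s'|\le CK^{-1/2}.\tag{4}
$$

A *copy* is an independent draw of all thresholds given $\omega$. Copy $0$ is the true population. The map of any copy is within $CK/N$ of $h$, so it sends $I$ into its interior. Between thresholds its slope is $a+o(1)$, which is at most some $a_+<1$ in absolute value.

A *step* from $x$ applies the map of some copy, at $t=0$, and adds an independent *jitter* with triangular density on $[-N^{-20},N^{-20}]$. The jitter is removed in Step 9.

By Hoeffding's inequality on a grid of mesh $1/N$, and a Chernoff bound on the number of thresholds in each grid cell, every step from every $x$ ends within $C\tau\log N=o(\ell)$ of $h(x)$. This fails with negligible probability, even over polynomially many copies, and we ignore that event. Hence any two steps $x\to x'$ and $y\to y'$ satisfy

$$
\begin{aligned}&|x'-y'|\le C_1\max(|x-y|,\ell),\\ &|x'-y'|>|x-y|\quad\text{if $x,y$ lie in one lap and }|x-y|>\ell.\end{aligned}\tag{5}
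$$

#### Step 2. Rough perturbations of $F$

Below, $\operatorname{Var}$ is the total variation of a function extended by zero outside $I$.

**Lemma 2.** *There are $\gamma<1$, $\eta_0>0$ and $\varepsilon_n\to0$ with the following property. Let $G_1,\dots,G_n$ be Lipschitz maps with $|G_j-F|+|G_j'-F'|\le\eta$ a.e., where $\eta\le\min(\eta_0,1/n)$. Put $G^{(n)}=G_n\circ\dots\circ G_1$, and let $f_n$ be the image under $G^{(n)}$ of a probability density $f$. Then:*

*(a) $\|f_n\|_\infty\le C(1+\gamma^n\operatorname{Var}f)$;*

*(b) $\|f_n-\rho\|_1\le Cn\eta+\varepsilon_n$, provided $\gamma^{n/2}\operatorname{Var}f\le1$;*

*(c) $\operatorname{Leb}\{x:|G^{(n)}x-x|\le\delta\}\le C\delta$ for all $\delta>0$.*

*Proof.* The variation of $G_j'$ is not controlled, so we use the motion of $G_j$ with the weight of $F$. For a word $\xi$ of $n$ laps, let $Z_\xi$ be the open interval of points with itinerary $\xi$. Define

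$$
g_\xi=\prod_{j<n}\frac1{|F'\circ G^{(j)}|},\qquad \mathcal K_\xi f=(fg_\xi)\circ\big(G^{(n)}|_{Z_\xi}\big)^{-1},\qquad \hat f_n=\sum_\xi\mathcal K_\xi f .
$$

Then $e^{-2n\eta}f_n\le\hat f_n\le e^{2n\eta}f_n$.

For $n\le n_1$, every nonempty $Z_\xi$ has length at least $c$. Indeed, its endpoints $x,x'$ satisfy $G^{(j)}x=b$ and $G^{(j')}x'=b'$ for some $b,b'\in B$ and $j\le j'<n$. If $j=j'$, then $b\ne b'$ by monotonicity. If $j<j'$, then $G^{(j')}x$ is within $C\eta$ of $F^{j'-j}b$, which is not in $B$. In both cases $|G^{(j')}x-G^{(j')}x'|\ge c$, so $|x-x'|\ge c$.

A homeomorphism preserves variation, and

$$\operatorname{Var}(\varphi\mathbf 1_Z)\le2\operatorname{Var}_Z\varphi+\frac2{|Z|}\int_Z|\varphi|.$$

For $n\le n_1$, the weight $g_\xi$ is $C$-Lipschitz and at most $\lambda^{-n}$. Therefore $\sum_\xi\operatorname{Var}\mathcal K_\xi f\le2\lambda^{-n}\operatorname{Var}f+C\|f\|_1$. Iterating in groups of $n_1$ steps gives, for all $n\le1/\eta$,

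$$
\sum_{|\xi|=n}\operatorname{Var}\mathcal K_\xi f\le C\big(\gamma^n\operatorname{Var}f+\|f\|_1\big).\tag{6}
$$

This proves (a).

For a single step,

$$
\|\hat f_1-\mathcal Lf\|_1\le C\eta\operatorname{Var}f.\tag{7}
$$

For the indicator of an interval this holds because the images and the inverse branches move by $O(\eta)$. The general case follows by integrating over level sets.

Put $j=\lceil n/2\rceil$. Under the hypothesis of (b), the functions $\hat f_j,\dots,\hat f_n$ have variation at most $C$, by (6). Telescoping (7) gives $\|\hat f_n-\mathcal L^{n-j}\hat f_j\|_1\le Cn\eta$. The convergence in Assumption 2 is uniform over densities of variation at most $C$, since they form a relatively compact subset of $L^1$. This proves (b).

On $Z_\xi$, the function $G^{(n)}x-x$ is monotone, with derivative at least $c/g_\xi$ in absolute value. The set in (c) thus has measure at most $C\delta\sum_\xi\sup g_\xi\le C\delta\sum_\xi\operatorname{Var}\mathcal K_\xi\mathbf 1_I$. Now apply (6). ∎

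Taking $G_j=F$ in (6) shows that $\rho$ has bounded variation.

#### Step 3. The chain

The *chain* uses a new copy at every step. Let $P_n(x,y)$ be its $n$-step transition density, and write $P=P_1$.

**Lemma 3.**

*(a) $P_n(x,y)\le C(1+\gamma^n/\tau)$ for $n\ge1$.*

*(b) There is a stationary density $\pi\le C$ with $\|\pi-\rho\|_1\to0$, and $\sup_x\|P_L(x,\cdot)-\pi\|_1$ is negligible.*

*(c) From an initial density at most $C$, the chain has bounded density at all times. Moreover, $\mathbb P(|x_j-x_{j'}|\le Cr)=O(r)$ for $j\ne j'$.*

*(d) From a spread law, the density after one step is $O(N^{3/4}\log N)$.*

*Proof.* The variable $S(F_{N,0}(x)-h(x))$ is a sum of $O(K)$ independent, bounded, centred terms. Its variance $\Sigma^2$ is of order $K$. Let $\varphi$ be its characteristic function.

Esseen's estimate (Petrov 1975, Chapter V, Lemma 1) gives

$$|\varphi(\zeta)-e^{-\Sigma^2\zeta^2/2}|\le CK|\zeta|^3e^{-cK\zeta^2}\qquad(|\zeta|\le c).$$

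Lemma 1(d) gives $|\varphi(\zeta)|\le e^{-cK}$ for $c\le|\zeta|\le N^{100}$. The characteristic function of $S$ times the jitter is $1+O(N^{-38}\zeta^2)$, and is also $O(N^{38}\zeta^{-2})$. Fourier inversion now yields

$$
s(x)\,P\big(x,h(x)+s(x)z\big)\le g(z)+CK^{-1/2},
$$

where $g$ is the standard normal density. For $|z|>\log N$, the left side is negligible by Hoeffding's inequality.

Put $g^+=(g+CK^{-1/2})\mathbf 1\{|z|\le\log N\}$. Let $P^+(x,\cdot)$ be the image of $g^+(z)\,dz$ under $z\mapsto h(x)+s(x)z$. Then $P\le P^+$ up to a negligible additive error. The same holds for the $n$-step densities when $n\le n_0=\lceil\log^2N\rceil$, since all densities are polynomially bounded.

Set $\eta=K^{-1/4}$. The kernel $P^+$ is a mixture, of total mass $1+O(\eta)$, of the maps $h+zs$. By (4) and Lemma 1(b), these maps satisfy the hypothesis of Lemma 2. Also $\operatorname{Var}P^+(x,\cdot)\le C/\tau$ and $n_0\eta\to0$.

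Lemma 2(a) gives (a) for $n\le n_0$, and the Markov property extends it to all $n$. Lemma 2(b) gives $\int(P_{n_0}(x,\cdot)-\rho)_+=o(1)$, hence $\|P_{n_0}(x,\cdot)-\rho\|_1=o(1)$, uniformly in $x$. So $P_{n_0}$ contracts total variation distances by at least one half, and (b) follows.

For (c), dominate the initial density by a constant. Use Lemma 2(a) and (c) for times and lags up to $n_0$, and part (a) beyond.

For (d), note that $P^+\le C/\tau$. For fixed $y$, the set $\{x:P^+(x,y)>0\}$ is covered by $d$ intervals of length $C\tau\log N$. ∎

#### Step 4. Paths

Each step carries a *label*, which names the copy it uses. A step from $x$ only needs to read the thresholds with $|\tilde\theta_i-x|\le\ell/2$. Call two points *close* if they are within $\ell$. Steps from points that are not close read disjoint sets of thresholds. Drawing each threshold when it is first read gives the following rule.

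**Exchange rule.** *Two labellings of one sequential experiment can be coupled so that they agree until a step starts close to an earlier step, and these two steps share a label in one labelling but not in the other.*

In particular, a path moves as the chain until it comes close to a point visited before.

Fix $C_0>1+\sup|tv(x)|$, where the supremum is over $t\in\mathcal T$, $x\in I$ and all marks. A step from $x$ is:

- *sensitive* if its copy has a threshold within $C_0N^{-3/2}$ of $x$;
- *unsafe* if some $\theta_i$ of its copy is within $N^{-5}$ of $x+tN^{-3/2}v_i(x)$, for some $t\in\mathcal T$.

For a step that reads only new thresholds, these events have probabilities $O(N^{-1/2})$ and $O(N^{-4})$.

A *path* has at most $2M$ steps, with prescribed labels, and its points are the starting points of these steps. It is *regular* if no step is unsafe and its points are more than $r$ from each other and from $B$.

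Two paths $X,Y$ *meet* if some pair $(x_j,y_{j'})$ is close. A *run* is a maximal sequence of consecutive close pairs $(x_{j+n},y_{j'+n})$, $n=0,1,\dots$ A run is *long* if it reaches $n=L$. It is a *lock* if in addition $|x_{j+L}-y_{j'+L}|\le N^{-10}$.

Unless stated otherwise, paths start from independent points, independent of the copies.

**Lemma 4.** *There is $\delta>0$ such that the following hold for any labelling.*

*(a) A path is irregular with probability at most $N^{-9/10+o(1)}$ if it starts from $\pi$, and at most $N^{-1/10}$ if it starts from a spread law.*

*(b) Given $O(M)$ earlier points, a path from $\pi$ is regular and meets them with probability $O(M^2\ell)$. The bound is $O(\ell)$ if the indices of the first close pair are prescribed. For fixed $n$, the probability that $n$ paths from $\pi$ are regular and connected by meetings is $O((M^2\ell)^{n-1})$.*

*(c) Suppose that $X$, extended by $L$ steps with new labels, is regular. Generate $Y$ afterwards, from any starting point. Given the history up to the end of its first run with $X$, the probability that $Y$ is regular and has a second run with $X$ is at most $N^{-2\delta}$.*

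*(d) Two paths from $\pi$ are regular and have more than one run with probability at most $N^{-1-\delta}$.*

*Proof.* (a) By the exchange rule it suffices to treat the chain. For $\pi$, use Lemma 3(c) and a union bound.

For a spread law, (5) shows that $|x_j-x_{j'}|\le r$ implies $|x_{j+1}-x_{j'+1}|\le C_1r$. By Lemma 3(c) and (d), this has probability $O(N^{3/4}r\log N)$. The same bound holds for coming within $r$ of $B$. Now sum over the indices.

(b) Until its first meeting, a regular path agrees with the stationary chain, whose density is bounded. For $n$ paths, generate them in an order in which each meets an earlier one, and sum over the orders.

(c) Let $(x_j,y_{j'})$ be the last pair of the first run. Choose $n_2=\lfloor c\log N\rfloor$ with $C_1^{n_2}\ell\le r/3$. For $1\le n\le n_2$, (5) puts $y_{j'+n}$ within $r/3$ of the point $x_{j+n}$ of the extended path. So these two points lie in one lap, and $y_{j'+n}$ is close to no other point of $X$.

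If $x_{j+n}$ belongs to $X$ itself, it is not close to $y_{j'+n}$ either. Indeed, their distance exceeds $\ell$ at $n=1$ and then grows, by (5). So a second run cannot start during these $n_2$ steps.

From $y_{j'+1}$ until that second run, a regular $Y$ moves as the chain. By Lemma 3(a), the probability is at most $CM^2\ell(1+\gamma^{n_2}/\tau)$. This is at most $N^{-2\delta}$, because $\ell/\tau=N^{o(1)}$.

(d) Combine (b) and (c). The case where the extension of $X$ is irregular contributes $N^{-19/10+o(1)}$, by (a) and (b). ∎

#### Step 5. Two nearby points

The *pair chain* moves two points with one common new copy at each step. Starting from $(x,y)$, define:

- $q_N^+(x,y)$, the probability that they stay close for $L$ steps while the first stays more than $r$ from $B$;
- $q_N^-(x,y)$, the probability that they stay close for $L$ steps and end within $N^{-10}$.

**Lemma 5.** *We have $q_N^+(x,y)\le Ce^{-cN|x-y|}$. If $x_N\to x$, the orbit of $x$ avoids $B$, and $N|x_N-y_N|\to u$, then*

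$$\limsup q_N^+(x_N,y_N)\le q(x,u)\le\liminf q_N^-(x_N,y_N).$$

*Proof.* Let $x<y$ and $D=N(y-x)\le K$. Up to jitter, $N$ times the difference of the images is

$$
(a(x)+o(1))D+\frac NS\,J,\qquad J=\sum_i\beta_i(y)\mathbf 1\{x<\theta_i\le y\}.
$$

The indicators are independent. Each has mean $O(D/K)$, and the means sum to $O(D)$. We draw three conclusions.

(i) Suppose $D\ge1$ and both points lie in one lap. The mean of the rescaled difference is $N(h(y)-h(x))$, of size at least $(\lambda-o(1))D$. By Bernstein's inequality, the distance grows by a factor $(1+\lambda)/2$, except with probability $2e^{-cD}$. Sum this bound over successive steps. Except with probability $Ce^{-cD}$, the points cease to be close, or the first comes within $r$ of $B$, in $O(\log K)$ steps. This proves the first claim.

(ii) With probability $1-O(D)$, no threshold separates the points, and the distance contracts by $a_+$, up to jitter. So from $D\le\varepsilon$, the points stay close and are within $N^{-10}$ from step $L/2$ to step $L$, with probability at least $1-C\varepsilon-o(1)$.

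(iii) Suppose that $x$ tends to a point $x_*\notin B$ and $D\to u$. By Lemma 1(c),

$$\log\mathbb Ee^{\mathrm i\zeta J}\to u\int(e^{\mathrm i\zeta z}-1)\Lambda_{x_*}(dz).$$

Also, the image of $x$ tends to $F(x_*)$. By induction, the first $n$ rescaled distances converge in law to $D_1,\dots,D_n$.

From $D_j\le A$, the limit process has no further jump with probability at least $e^{-CA}$, and it then tends to $0$. By Lévy's zero–one law, $D_j$ tends to $0$ or to $\infty$ almost surely. By (i)–(iii),

$$
\limsup q_N^+\le\mathbb P(D_n\le A)+Ce^{-cA},\qquad\liminf q_N^-\ge\mathbb P(D_n<\varepsilon)-C\varepsilon .
$$

Let $n\to\infty$, and then $A\to\infty$ and $\varepsilon\to0$. ∎

Argument (i) also applies to the limit process, so $0<q(x,u)\le Ce^{-cu}$. For $u>0$ the variable $D_1$ is unbounded, so $q(x,u)<1$. Hence $0<\nu<\infty$ and $\kappa<\infty$.

If $\kappa=0$, at most one $\rho_e$ is positive at almost every point. Then $\rho(Fx)=\rho(x)/|F'(x)|<\rho(x)$ for $\rho$-almost every $x$. This is impossible, because $\rho\circ F$ and $\rho$ have the same law under $\rho$. So $\kappa>0$.

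#### Step 6. Locks and forks

The *base path* of a *block* is a path $x_{-L},\dots,x_{M+L-1}$ started from $\pi$. Its *core* $x_0,\dots,x_{M-1}$ uses label $0$. The $L$ steps before the core form the *head*, and the $L$ steps after it form the *tail*. Each of these steps has its own new label.

**Lemma 6.** *Take two base paths and indices $1\le j,j'<M-L$. The probability that both paths are regular and a long run starts at $(j,j')$ is $(\kappa+o(1))/N$, uniformly in $j,j'$. The same holds with "lock" in place of "long run".*

*Proof.* By Lemma 4(a) and (b), cutting the paths after the indices $j+L$ and $j'+L$ changes these probabilities by $o(1/N)$. By Lemma 4(d), so does requiring that there be no other run.

On the resulting event, the exchange rule lets us use the labelling in which only the simultaneous steps of this run share a label. In that labelling, we may again allow other runs, by Lemma 4(d). We may also drop regularity, at a cost of $N^{-9/10+o(1)}\ell$, because each of $x_j,y_{j'}$ is independent of the other path.

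So $N$ times either probability lies, up to $o(1)$, between the two integrals

$$
\iint \Delta_N(x,x+u/N)\,q_N^{\mp}(x,x+u/N)\,dx\,du,
$$

where

$$
\Delta_N(x,y)=\iint_{|z-z'|>\ell}\pi(z)\pi(z')P(z,x)P(z',y)\,dz\,dz'\le C .
$$

Fix $u$. Pairs $z,z'$ in one lap contribute negligibly, since then $|h(z)-h(z')|>\ell$. Adding the close pairs that lie in different laps changes $\Delta_N$ by $O(\ell)$ in $L^1(dx)$.

What remains is $\sum_{e\ne e'}\pi_e(x)\pi_{e'}(x+u/N)$, where $\pi_e=\int_{I_e}\pi(z)P(z,\cdot)\,dz\le C$. We have $\pi_e\to\rho_e$ in $L^1$, by Lemma 3(b), the comparison with $P^+$, and (7). Therefore

$$\Delta_N(x,x+u/N)\to\sum_{e\ne e'}\rho_e(x)\rho_{e'}(x)\quad\text{in }L^1(dx).$$

Lemma 5 and Fatou's lemma show that the lower integral has lower limit at least $\kappa$. With the domination $Ce^{-c|u|}$, they show that the upper integral has upper limit at most $\kappa$. ∎

Suppose that exactly one agent $i$ makes the core step $j$ sensitive. Her choice changes at the *crossing value*

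$$t^*=N^{3/2}(\theta_i-x_j)/v_i(x_j).$$

The *branch* starts from the point $y_{j+1}=x_{j+1}\pm\beta_i(x_j)/S$ obtained by reversing her choice. It uses label $0$ up to index $M-1$, and then has its own tail. It is cut if it completes a lock with the base path.

A block is *plain* if its base path is regular and has no sensitive step. It is *branched* if:

- its base path is regular and has exactly one sensitive step, caused by one agent, at a core index $j<M-L-1$;
- the branch is regular and has no sensitive step;
- the two paths have only one run, which is either a lock or not long.

If this run is not long, the block *forks*.

**Lemma 7.**

*(a) A block is neither plain nor branched with probability $o(M/\sqrt N)$. It is branched with probability $O(M/\sqrt N)$.*

*(b) Let $J$ be an interval between consecutive points of $\mathcal T$. A block forks with $t^*\in J$ with probability $(\nu|J|+o(1))M/\sqrt N$.*

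*(c) The probability that one block is branched, a second is plain or branched, and they meet, is $o(M^2/N)$.*

*Proof.* The following cases have total probability $o(M/\sqrt N)$: an irregular base path, two sensitive thresholds along it, or a sensitive step outside the allowed indices.

Fix an allowed $j$. Use the labelling in which only simultaneous core steps of the base path and the branch share a label. Let $\mu$ be $\sqrt N$ times the probability measure, restricted to the event that exactly one agent makes step $j$ sensitive.

Under $\mu$, the point $x_j$ has bounded density. Redrawing the agent's threshold shows that $y_{j+1}$ is within $C/N$ of a variable with bounded density. So the branch is a chain started from a spread law.

By Lemma 4(a) and (c), outside a set of $\mu$-measure $o(1)$, both paths are regular, no other step is sensitive, and there is only one run.

Given $x_j=x$, agent $i$ has $t^*\in J$ with probability

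$$
N^{-3/2}|v_i(x)|\int_Jf_i\big(x+tN^{-3/2}v_i(x)\big)\,dt .
$$

The sum of these probabilities is $O(N^{-1/2})$, uniformly in $x$. We may therefore approximate $\pi$ in $L^1$ by a fixed continuous function, and apply Lemma 1(e). It follows that on $\{t^*\in J\}$, the $\mu$-law of $(x_j,\beta_i(x_j))$ converges weakly to

$$
|J|\,\rho(x)\,dx\ \mathbb E\big[f(x|m)|v(x)|;\ \beta(x)\in dz\big].
$$

The same argument gives a weak limit, absolutely continuous in $x$, without the restriction on $t^*$.

We have $x_{j+1}=F(x_j)+o(1)$ and $N|x_{j+1}-y_{j+1}|=|\beta_i(x_j)|+o(1)$. Apply Lemma 5 along a Skorokhod representation. A long run that is not a lock has $\mu$-measure $o(1)$. A run that is not long, with $t^*\in J$, has $\mu$-measure $\nu|J|+o(1)$.

On the event that the block is branched at $j$, the exchange rule restores the original labels. Summing over $j$ proves (a) and (b).

For (c), generate the branched block first. By Lemma 4(b), a meeting with the second base path contributes $O(M/\sqrt N)\cdot O(M^2\ell)$. Otherwise, the second block can be given the labelling above, with new labels, until its branch meets the first block. By Lemma 3(c) and (d), a chain from a spread law comes close to one of $O(M)$ given points with probability at most $N^{-1/4+o(1)}$. This case contributes $(M^2/N)N^{-1/4+o(1)}$. ∎

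#### Step 7. A family of independent blocks

Fix $A$, and take $n=\lceil A\sqrt N/M\rceil$ blocks. They share copy $0$ and are i.i.d. given that copy. Also give each initial level a tail of $L$ steps with new labels. W.h.p. this family is *good*, meaning that:

1. Every block is plain or branched. The initial tails are regular and have no sensitive step.
2. Branched blocks and initial tails meet nothing else. Every block meets at most one other.
3. If two blocks meet, they have exactly one run. It starts at indices in $[1,M-L)$, and is either a lock or not long.
4. At most $K^{3/2}$ blocks are branched or meet another block.

Property 1 follows from Lemmas 4(a) and 7(a). Property 2 follows from Lemma 7(c), from the same bounds applied to the initial tails, and from $n^3(M^2\ell)^2\to0$.

For property 3, second runs are excluded by Lemma 4(d). Runs that start elsewhere have total probability $O(n^2ML\ell)=O(LK/M)$. Long runs that are not locks have total probability $n^2M^2\,o(1/N)$, by Lemma 6.

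Property 4 is Markov's inequality, since the expected number is $O(K)$.

Let $E_{12}$ be the event that base paths 1 and 2 are regular and have a lock starting at indices in $[1,M-L)$. By Lemmas 4(d) and 6, its probability is $p=(\kappa+o(1))M^2/N$.

If paths 3 and 4 do not meet paths 1 and 2, they can be given a different copy. Hence

$$
\mathbb P(E_{12}\cap E_{34})\le p^2+O\big((M^2\ell)^3\big)=(1+o(1))p^2 .
$$

So the conditional probability of $E_{12}$ given copy $0$ is $(1+o(1))p$, in probability. Lemma 7(c) gives the same concentration for the probability of a fork with $t^*\in J$.

We use Theorem 2 of Arratia, Goldstein and Gordon (1989). Suppose that each event in a finite family is independent of the collection of events outside its neighbourhood. Then the indicators are within total variation distance $4(b_1+b_2)$ of independent Poisson variables with the same means. Here $b_1$ sums the products of the probabilities of neighbouring events, each event being its own neighbour. The term $b_2$ sums the joint probabilities of distinct neighbours.

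Apply this, given copy $0$, to the lock and fork events. Two events are neighbours if they share a block. Then $b_1=O(1/n)$ in probability. Also $\mathbb Eb_2=O(n^3(M^2\ell)^2+nM^2\ell)\to0$, by Lemmas 4(b) and 7(a).

Place block number $j$ at position $jM/\sqrt N$. We have shown:

> $(\ast)$ The locks converge to a Poisson process of intensity $\kappa$ on $\{0<s<s'<A\}$. For each $J$, the forks with $t^*\in J$ converge to a Poisson process of intensity $\nu|J|$ on $(0,A)$. These limits are independent.

#### Step 8. Joining the blocks

An *exit* is an initial level, or the point that follows the last core point of an uncut path. Treat the pairs $(i,t)$ in a fixed order. For each pair, send a walker with parameter $t$ from level $i$, with these rules.

- At an exit to which nothing is attached, generate a *buffer* of $2L$ steps and then a new core. Generate the base path of the core first, and then its branch if it has one.
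- Cut a path when it completes a lock with an earlier core path, and replace its last point by its partner in the lock.
- The walker follows the points generated. It takes a branch when $t^*$ lies between $0$ and $t$. It stops when it revisits a point.

Abandon the experiment if it needs more than $n$ cores, or if a rule is ambiguous.

First give every buffer step a new label. By Lemma 3(b), the end of a buffer has law $\pi$ up to a negligible error, given copy $0$ and everything generated before it. So, up to a negligible error, we may draw the cores as in Step 7 and let them determine the attachments. We then fill in the buffers as independent bridges of the chain.

We claim that w.h.p. no buffer step is sensitive, and no buffer point is close to another generated point.

Consider first a close pair within one buffer. The exit of a regular base path has bounded density, so it contributes $O(L^2r)$ by Lemma 3(c). Initial levels and exits of forking branches have spread laws and bounded expected number, so they contribute $o(1)$ by Lemma 4(a). Each exit is used at most once. The total is $o(1)$.

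For the other cases, use Lemma 3(b) again. Given the cores, the first half of a buffer has the law of a tail from its exit. The second half has the law of the head of the following core. Both statements hold up to errors of negligible expectation.

For each buffer, toss a fair coin to keep one half, and replace the other by an independent tail or head. Complete the unused parts of the blocks independently. Up to a negligible error, the result is the family of Step 7.

Any remaining violation of the claim involves at most two halves, from different buffers. So it survives the coin tosses with probability at least $1/4$. But a good family contains no such violation. Its only close pairs outside the cores lie on a lock beyond the cut, and those points of the later path are never generated. The claim follows.

By the exchange rule, the experiment is w.h.p. unchanged if every step uses label $0$, that is, the true population.

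#### Step 9. Conclusion

Suppose that a walker with parameter $t$ moves from $x$ to $x^+$. Then $|F_{N,t}(x)-x^+|\le2N^{-10}$, and the step from $x$ is not unsafe. So the profile is constant on the interval $x\pm N^{-6}$. The map $F_{N,t}$ sends this interval into $x^+\pm N^{-6}$, contracting by $a_+$.

The true trajectory therefore has the same profiles as the walker, continued forever, and it converges to an attracting cycle. If $T',\Pi'$ are the walker's transient and period, then $T\le T'$ and $\Pi$ divides $\Pi'$.

The routes of the walkers are determined by the order of the positions in $(\ast)$ and by the intervals $J$ of the forks. Given these data, $T'/\sqrt N$ and $\Pi'/\sqrt N$ are linear functions of the positions, up to $o(1)$. So the outcome is an almost surely continuous function of the limit in $(\ast)$.

Explore the ideal society in the same order, numbering points as they are discovered. A newly revealed arrow hits a given discovered point with probability $(\kappa+o(1))/N$. A discovered point has its arrow redrawn during $J$ with probability $(\nu|J|+o(1))/\sqrt N$. This gives the same Poisson processes, and the outcome is the same function of them.

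In the ideal society each trajectory belongs to a uniform random mapping. Its length is therefore of order $\sqrt N$, and its rescaled period has a positive limit. Hence the limiting probability of abandoning the experiment tends to zero as $A\to\infty$. The walkers thus have the claimed limit law.

It remains to compare $(T,\Pi)$ with $(T',\Pi')$. W.h.p. every subinterval of $I$ of length $\ell/2$ contains a threshold, so points with equal profiles are close. By property 4, at most $K^4$ generated points are close to another one, whereas $\Pi'$ is of order $\sqrt N$.

- If $\Pi<\Pi'$, every point of the walker's cycle is close to a different one. So w.h.p. $\Pi=\Pi'$.
- The points visited at times $T,\dots,T'-1$ are then close to different points, visited $\Pi$ steps later. So $T'-T\le K^4$.
- If two different walker cycles with the same $t$ gave the same limit cycle, every point of one would be close to a point of the other. So w.h.p. the partitions agree.

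This proves Proposition 1. ∎

### Proof of Proposition 2

In a uniform random mapping of $n$ points, $\mathbb P(T+\Pi>j)=\prod_{i\le j}(1-i/n)$. The first repeated point is uniform among those visited. This gives part 1.

The ranked component sizes of this mapping, divided by $n$, converge to the Poisson–Dirichlet law with parameter $1/2$ (Aldous 1985). Ranked masses converge in law if and only if the partitions they induce on $k$ independent samples do, for every $k$ (Bertoin 2006, Proposition 2.9). Apply Proposition 1 with uniform initial levels. Under the limit law, two samples share a component with probability $1/(1+\tfrac12)=2/3$. This proves part 2.

For part 3, the first trajectory has length $R/\sqrt\kappa$ in the units of $(\ast)$. Forks with crossing value between $0$ and $t$ occur along it at rate $\nu|t|$. If there is none, the two trajectories have the same route. This gives the lower bound.

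Now consider the first lock whose two positions both lie beyond the length explored by the first trajectory. Measured from that length, these positions are independent of the first trajectory. Only finitely many earlier locks lead back onto the first trajectory. They land at distinct places, which do not depend on the forks.

As $|t|\to\infty$, the second walker leaves the first trajectory after a vanishing length, both at the start and after each of these returns. With probability tending to one, these visits are disjoint. Its transient and period are then determined, up to a vanishing error, by the lock just described. This proves part 3. ∎

### Proof of Proposition 3

By Lemma 4(a) and the exchange rule, a core agrees w.h.p. with the stationary chain. By Lemma 3(b), the average of $\psi$ over $M$ steps of this chain has variance $O(L/M)$ and mean $\int\psi\pi\to\int\psi\rho$.

So the absolute deviations of the $n$ core averages from $\int\psi\rho$ sum to $o(n)$, in probability. The walker's cycle has length of order $\sqrt N$. Apart from $o(\sqrt N)$ points, it consists of whole cores. The limit cycle lies within $N^{-6}$ of it, and the result follows. ∎

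### Proof of Proposition 4

Let the mark record $w$, $\phi$ and whether $\sigma\le\chi$. Put $\alpha(x)=wx$, and

| | $\theta$ | $\beta(x)$ | $v(x)$ |
|---|---|---|---|
| $\sigma\le\chi$ | $\sigma/(2\chi)$ | $-w(1-\phi)x$ | $x$ |
| $\sigma>\chi$ | $1-\sigma/(2\chi)$ | $w\phi(1-x)$ | $-(1-x)$ |

For $x$ bounded away from $1/2$ and large $N$, rule (1) becomes (2), apart from ties. Ties do not matter, since the trajectories we follow avoid the thresholds w.h.p.

The densities of $\theta$ and $\beta(x)$ have the required bounds. The breakpoints come from those of the density of $\sigma$. Moreover,

$$
a(x)=1-\mathbb E[1-\phi]\,\mathbb P(\sigma\le2\chi x)-\mathbb E[\phi]\,\mathbb P(\sigma>2\chi(1-x))
$$

is continuous and lies in $(0,1)$ on $I$. So Assumption 1 holds.

Now let $x_j=F^j(0)$ first meet $I$ at time $n$. The points $x_0,\dots,x_{n-1}$ are distinct. Choose $U$ and small intervals $U_j$ around the $x_j$ so that all of them are disjoint. Add to the mark the position of $\theta$ relative to the endpoints of these intervals. Assumption 1 still holds.

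By the uniform law of large numbers, the true consensus $c_j$ tends to $x_j$ in probability, for $j\le n$. Given the marks, step $j$ uses only the thresholds in $U_j$, which earlier steps have not read. So it is sensitive with probability $O(N^{-1/2})$. Thus w.h.p. $c_n$ is the same for all $t\in\mathcal T$, and it does not depend on the thresholds in $U$.

Given the marks and $c_{n-1}$, the variable $c_n$ is a sum of independent terms. W.h.p. at least $cN$ of them take two values at least $c/N$ apart, each with probability at least $c$. The Kolmogorov–Rogozin inequality (Petrov 1975, Chapter III) says that such a sum gives probability $O(N^{-1/2})$ to each interval of length $1/N$.

Replace the thresholds outside $U$ by $\pm\infty$, which does not change the maps on $I$. After a modification on an event of vanishing probability, $c_n$ is then an admissible initial level. ∎

### Proof of Proposition 5

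We make $F$ a small copy of the tent map $\Theta(y)=1-\frac32|y|$ on $[-\frac32,\frac32]$.

**The tent map.** A continuous expanding map with two $C^2$ monotone branches has a unique invariant density (Li and Yorke 1978). It is mixing if the slopes exceed $\sqrt2$ in absolute value (Bowen 1977). The iterates of every density then converge to it in $L^1$ (Hofbauer and Keller 1982).

The map $\Theta$ sends $B=\{-\frac32,0,\frac32\}$ to $\{-\frac54,1\}$. So Assumption 2 holds, with $n_1=2$, for $\Theta$ and its small piecewise $C^2$ perturbations.

Let $\bar y$ be the mean of the invariant density of $\Theta$. Invariance gives $\bar y=1-\frac32\mathbb E|y|$. The density charges $y<0$, because only the fixed point stays nonnegative forever. Thus $\mathbb E|y|>\bar y$, and

$$\bar y<2/5.\tag{8}$$

**The preferences.** Let $\chi=\frac25(1-\varepsilon)$. Let $G$ and $g$ be the distribution function and density of $\frac54\sigma$, on $[0,\frac54]$. By (3), the mean-field map is

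$$
F_\varepsilon(x)=x-\frac x2G\big((1-\varepsilon)x\big)+\frac{1-x}2\Big(1-G\big((1-\varepsilon)(1-x)\big)\Big).
$$

Fix a small $b>0$. Put $g=b^2$ on $[0,b-b^2]\cup[1-b+b^2,1+b^2]$, and write $p=1-G(1)$. On $[0,b-b^2]$ we then have

$$
F_0(x)=x-\tfrac12b^2x^2+\tfrac12(1-x)(p+b^2x).
$$

By the intermediate value theorem, some $p=b/2+O(b^2)$ gives $F_0^4(0)=b$. The earlier iterates are at most $3b/4+O(b^2)$.

Put $g=b+6/(1-b)$ on $[1-b,1-b+b^2]$. Then $\bar G=1-G(1-b)$ equals $b/2+O(b^2)$. Prescribe

$$G(b)=(1-b)\bar G/b=\tfrac12+O(b),$$

so that $F_0(b)=b$. Write $a_0=1-\frac12(G(b)+\bar G)$.

Complete $g$ to a positive step density with these masses. Choose it equal to $b$ just below $1-b$, and equal to $g_1=(2a_0+3)/b+1-b$ near $b$. This is possible because the remaining intervals all have positive prescribed mass. Differentiation gives $F_0'(b-)=\frac32$ and $F_0'(b+)=-\frac32$.

**The hypotheses.** For small $\varepsilon>0$, the turning point is

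$$
b_\varepsilon=1-\frac{1-b}{1-\varepsilon}=b-(1-b)\varepsilon+O(\varepsilon^2).
$$

Since $(1-\varepsilon)b_\varepsilon=b-\varepsilon$, the height $\delta_\varepsilon=F_\varepsilon(b_\varepsilon)-b_\varepsilon$ satisfies

$$
\delta_\varepsilon=\varepsilon\Big[\tfrac b2g_1+(1-b)(1-a_0)\Big]+O(\varepsilon^2)=\varepsilon\big(\tfrac52+O(b)\big)+O(\varepsilon^2).
$$

Use the coordinate $x=b_\varepsilon+\delta_\varepsilon y$, and let $I$ be the interval $|y|\le\frac32$. There $F_\varepsilon$ is a piecewise quadratic $O(\varepsilon)$-perturbation of $\Theta$, so Assumption 2 holds.

Along the first four points of the orbit of $0$, we have $\partial_\varepsilon F_\varepsilon=O(b^2)$. Hence $F_\varepsilon^4(0)=b+O(b^2\varepsilon)$, which corresponds to $y=\frac25+O(b)+o(1)$. So the orbit of $0$ first meets $I$ in its interior. All the hypotheses of Proposition 4 therefore hold for every small $\varepsilon>0$.

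**The comparison.** The constants in (6) are uniform over the rescaled maps, so their invariant densities have uniformly bounded variation. By Lemma 2(b), applied with $F=\Theta$, these densities converge in $L^1$ to that of $\Theta$. Therefore, as $\varepsilon\to0$,

$$
H\big(\tfrac25(1-\varepsilon)\big)=b_\varepsilon+\delta_\varepsilon(\bar y+o(1))=b-\varepsilon\big(1-\tfrac52\bar y+O(b)+o(1)\big).
$$

By (8), if $b$ is small enough, the last bracket tends to a positive limit. For small $\varepsilon$, the punishments $\chi=\frac25(1-\varepsilon)$ and $\chi'=\frac25(1-\varepsilon/2)$ then satisfy $\chi<\chi'$ and $H(\chi)<H(\chi')$. ∎
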